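# A CONVERSE THEOREM FOR PATH-FOLLOWING INTERIOR-POINT METHODS FOR $P_*(\kappa)$-LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-following interior-point methods are polynomial for linear complementarity problems whose matrices have polynomially bounded handicap. We prove a converse. An *expansion* of a matrix replaces each variable by a block of variables with skew-symmetric coupling, which does not increase the handicap. For every sufficient matrix, of order $n$ and handicap $\hat\kappa$, we determine the worst-case number of straight-line steps needed to follow the central path in a fixed two-sided neighborhood, over all expansions of large order $N$. It is $\Theta(\sqrt{\hat\chi N})$ per constant-factor reduction of the gap, where $(1+4\hat\kappa)/n\le\hat\chi\le1+4\hat\kappa$. For every $P_0$-matrix that is not sufficient, it is at least exponential in $N$. A version of the lower bound needs no centrality and allows higher order steps; it assumes only feasibility and an upper bound on the complementarity products along the steps. Consequently, a class of $P_0$-matrices closed under expansion admits a polynomial method of this kind if and only if its handicap is polynomially bounded.

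**Key words.** linear complementarity problem, $P_*(\kappa)$-matrix, handicap, interior-point method, kernel functions, lower bounds

**AMS subject classifications.** 90C33, 90C51, 90C60

## 1. Introduction

The linear complementarity problem (LCP) with data $M\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$ asks for vectors $x,s$ with

$$s=Mx+q,\qquad xs=0,\qquad x,s\ge0.\tag{1}$$

It includes the optimality conditions of linear optimization (LO) and of convex quadratic optimization [4].

Kojima et al. [8] introduced the $P_*(\kappa)$-matrices and obtained an $O((1+\kappa)\sqrt n\log\frac n\epsilon)$ iteration bound for an interior-point method (IPM) on this class. The least admissible $\kappa$ is called the *handicap* of $M$. Lesaja and Roos [9] showed that the LO bounds for all eligible kernel functions carry over with a factor $1+2\kappa$. Recently, Ma, Végh, and Vladu [10] proved that $O(n^{9/8}\sqrt{1+\kappa})$ Newton steps reduce the gap by a constant factor. E.-Nagy and Végh [7] replaced the handicap by its best value over row scalings, using the ellipsoid method as an outer loop. The handicap can be exponential in the input size [5], so these bounds are not polynomial for all sufficient matrices.

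These upper bounds do not tell us whether the handicap is the right parameter. Some other large class of matrices might be just as tractable for IPMs. Lesaja and Roos [9, section 2] suggest that $P_*$ is, in a loose sense, the maximal class, because it guarantees bounded level sets and hence global convergence. Boundedness alone does not single out $P_*$, however. The $P_0$-matrix with rows $(1,1)$ and $(0,0)$ is not in $P_*$. Yet strict feasibility forces $q_2>0$, and then $x^Ts\le t$ gives $x_2\le t/q_2$ and $x_1(x_1+q_1)\le t$.

The goal of this paper is to prove that the maximality does hold when it is measured by iteration bounds. We obtain three results.

- For **every** $P_0$-matrix, we prove a lower bound for feasible path-following methods on its expansions of sufficiently large order. The bound grows as the square root of the handicap. For straight-line steps in a fixed two-sided neighborhood it is sharp up to a constant factor whenever the handicap is finite (Theorem 6.2 and Proposition 6.3).
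- A class of $P_0$-matrices closed under expansion has a polynomial path-following bound if and only if its handicap is polynomially bounded. For rational data this remains true when the bounds may depend on the encoding length (Theorems 7.1 and 7.2).
- No closure assumption is needed for a qualitative converse. A single $P_0$-matrix has a bound independent of $q$, for straight-line steps in a two-sided neighborhood with bounded products, if and only if it is sufficient (Theorem 7.3).

The methods covered are defined in section 3. The results concern these methods and are not lower bounds for arbitrary algorithms.

The closest earlier lower bounds are for specially built LO problems. Deza, Nematollahi, and Terlaky [6] used redundant Klee–Minty cubes to show that the factor $\sqrt n$ is necessary up to logarithms, and Mut and Terlaky [12] treated a predictor-corrector method. Counting the segments of an arbitrary polygonal curve in a neighborhood, as we do, is the approach of Allamigeon et al. [1, 2]. Our repeated folding is in the tradition of the Klee–Minty cube and of Murty's example [11]. What is new is that the folding can be attached to an arbitrary matrix and converts that matrix's handicap into iterations.

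The paper is organized as follows. Section 2 introduces expansions, and section 3 describes the methods. Section 4 relates the handicap to a scaled Cayley transform. Section 5 constructs and analyzes the hard instances, and section 6 derives the complexity bounds. Section 7 applies them to classes of matrices, and section 8 concludes.

Products of vectors are componentwise, $\mathbf e$ is the all-ones vector, and $\|\cdot\|$ is the 2-norm. We write $\log$ for the logarithm to base 2. The $\mu$-center is the strictly feasible pair with $xs=\mu\mathbf e$.

## 2. The $P_*(\kappa)$-LCP and its expansions

Put $P_M(x)=\sum_i\max\{x_i(Mx)_i,0\}$. Besides the skew-symmetric ($SS$) and positive semidefinite ($PSD$) matrices, we use the following classes.

- $P_0$: all principal minors are nonnegative. Equivalently, every $x\ne0$ has an index $i$ with $x_i\ne0$ and $x_i(Mx)_i\ge0$.
- Column sufficient ($CSU$): $x(Mx)\le0$ implies $x(Mx)=0$.
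- Row sufficient ($RSU$): $M^T\in CSU$. The sufficient matrices are $SU=CSU\cap RSU$.
- $P_*(\kappa)$: $x^TMx\ge-4\kappa P_M(x)$ for all $x$.

The handicap $\hat\kappa(M)$ is the least $\kappa\ge0$ with $M\in P_*(\kappa)$, or $\infty$ if there is none. It is finite exactly when $M$ is sufficient [13]. In that case every strictly feasible LCP with matrix $M$ has a $\mu$-center for each $\mu>0$ [8].

To state sharp bounds we use a close relative of the handicap. Let $\hat\chi(M)$ be the least $\chi\ge1$ such that

$$-x_i(Mx)_i\le\chi P_M(x)\quad\text{for all }x\text{ and }i,$$

or $\infty$ if there is none. Comparing the largest negative product with the sum of all negative products gives

$$\hat\chi(M)\le1+4\hat\kappa(M)\le n\hat\chi(M).\tag{2}$$

DEFINITION 2.1. *Partition $\{1,\dots,N\}$ into $n$ nonempty blocks. Let $E\in\mathbf R^{n\times N}$ have its $j$th row supported on block $j$, and let $A\in\mathbf R^{N\times N}$ be block diagonal and skew-symmetric. Then*

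$$\tilde M=E^TME+A$$

*is called an* expansion *of $M$ of order $N$.*

Skew-symmetric matrices are the matrices of LO problems. Thus an expansion inserts an LO structure in the place of each variable.

LEMMA 2.2. *Each of the classes $SS$, $PSD$, $P_*(\kappa)$, $CSU$, $RSU$, $SU$, and $P_0$ is closed under expansion. Moreover, $\hat\chi(\tilde M)\le\hat\chi(M)+1$.*

*Proof.* Let $z=Ex$. Since the blocks of $A$ are skew-symmetric,

$$\sum_{k\in\text{block }j}x_k(\tilde Mx)_k=z_j(Mz)_j.\tag{3}$$

Hence $x^T\tilde Mx=z^TMz$ and $P_M(z)\le P_{\tilde M}(x)$. This settles the first three classes.

Let $M\in CSU$ and $x(\tilde Mx)\le0$. The right-hand sides in (3) are nonpositive, hence zero, so all terms on the left vanish. Transposition gives the claim for $RSU$, and $SU$ follows.

Suppose that $x\ne0$ and $x_k(\tilde Mx)_k<0$ throughout the support of $x$. Then $z_j(Mz)_j<0$ for every block that meets the support, and $z_j=0$ for the other blocks. Thus $M\notin P_0$.

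Finally, for $k$ in block $j$, (3) gives

$$-x_k(\tilde Mx)_k\le-z_j(Mz)_j+P_{\tilde M}(x)\le(\hat\chi(M)+1)P_{\tilde M}(x).\qquad\square$$

## 3. The generic path-following method

We describe a method only by the curve that it traces. Scaling $x$, $s$, and $q$ by a common factor lets us normalize the final accuracy to 1.

DEFINITION 3.1. *Let $\mu^0\ge64$ and $\gamma\ge1$. A* run *from level $\mu^0$ is a continuous, piecewise polynomial curve $(x(t),s(t))$, $0\le t\le1$, of strictly feasible pairs with*

$$x(0)s(0)\ge\mu^0\mathbf e,\qquad x(1)s(1)\le\mathbf e.$$

*Its polynomial pieces are its* steps. *It has* degree $g$ *if all steps have degree at most $g$. It is*

- $\gamma$-bounded *if $xs\le\gamma\mu^0\mathbf e$ along the curve;*
- $\gamma$-centered *if $\max_ix_is_i\le\gamma\min_ix_is_i$ along the curve.*

There is no restriction on how the steps are computed. If a run in dimension $N$ starts at the $\mu^0$-center and its gap never exceeds the initial gap, then it is $N$-bounded, however far it strays from the central path.

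Consider a damped Newton step $(x_+,s_+)=(x,s)+\alpha(\Delta x,\Delta s)$ with $s\Delta x+x\Delta s=r$. At parameter $t\in[0,1]$ on this step, the vector of products is

$$(1-t)^2xs+2t(1-t)\left(xs+\tfrac\alpha2r\right)+t^2x_+s_+.\tag{4}$$

This is a convex combination of three vectors. By the Cauchy–Schwarz inequality it is also at least $\min\{xs,x_+s_+\}$.

In the kernel-based algorithm of [9] we have $r=-\mu v\psi'(v)$, where $v=\sqrt{xs/\mu}$ and $\psi$ is an eligible kernel function. Start it at the $\mu^0$-center, and allow any step sizes $\alpha\in(0,1]$ that do not increase $\Psi(v)=\sum_i\psi(v_i)$. By [9, Corollary 5.2], $\Psi\le\Psi_0$ at all iterates, where for a fixed kernel $\Psi_0=O(1)$ for small updates and $\Psi_0=O(N)$ for large updates. By (4), the run is $\gamma$-bounded with

$$\gamma=\max\{t^2+|t\psi'(t)|:\psi(t)\le\Psi_0\}.$$

It is also $(\gamma/t_0^2)$-centered, where $t_0=\min\{t:\psi(t)\le\Psi_0\}$.

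For small updates both parameters are constants. For large updates $\gamma$ is polynomial in $N$ whenever $|t\psi'(t)|$ is bounded by a polynomial in $\psi(t)$, as it is for the ten kernels of [9, Table 1].

## 4. The scaled Cayley transform

Throughout this section $M\in P_0$. For a nonsingular diagonal matrix $D$, the matrix $I+DMD$ is nonsingular. Define

$$C(D)=(I-DMD)(I+DMD)^{-1}=2(I+DMD)^{-1}-I,$$

and let $\omega(D)$ be the largest 2-norm of a row of $C(D)$. The next lemma is a row-wise analogue of one direction of the operator norm formula for the handicap in [10, Theorem 1.1].

LEMMA 4.1. *We have $\sup_D\omega(D)^2\ge\hat\chi(M)$, where $D$ ranges over the positive diagonal matrices. For each real $\chi\in[1,\hat\chi(M)]$ there is such a $D$ with $\frac12\sqrt\chi\le\omega(D)\le2\sqrt\chi$.*

*Proof.* As $D\to0$, we have $\omega(D)\to1$, so the supremum is at least 1.

Let $s=Mx$, $\bar x=D^{-1}x$, and $\bar s=Ds$. Then $\bar x-\bar s=C(D)(\bar x+\bar s)$. Take $d_j^2=|x_j/s_j|$ when $x_js_j\ne0$. For the other indices let $d_j$ tend to $0$ or $\infty$ so that $\bar x_j,\bar s_j\to0$. Then $\|\bar x+\bar s\|^2\to4P_M(x)$, while $(\bar x_i-\bar s_i)^2=-4x_is_i$ whenever $x_is_i<0$. The Cauchy–Schwarz inequality gives the first claim.

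If $\chi<4$, a small $D$ satisfies the second claim. If $\chi\ge4$, the continuous function $\omega$ takes the value $\frac34\sqrt\chi$. $\square$

The rest of this section is used only in section 7. Let $J$ be an index set, possibly empty, with $\det M_{JJ}\ne0$. Exchanging $x_k$ and $s_k$ for $k\in J$ turns the graph $\{(x,Mx)\}$ into the graph of a matrix $B$, called a *principal pivot transform* of $M$. It is again a $P_0$-matrix [4].

Let $\hat\lambda(M)$ be the least $\lambda\ge0$ such that

$$|b_{ij}|\le\lambda\left(\sqrt{b_{ii}b_{jj}}+\sqrt{b_{ii}b_{jj}-b_{ij}b_{ji}}\right)\tag{5}$$

for all such $B$ and all $i\ne j$, or $\infty$ if there is none. This number is unchanged by principal pivoting and by $M\mapsto DMD$. It does not increase on passing to a principal submatrix.

The following lemma is a quantitative form of the Cottle–Guu test for sufficiency [3]. See [7] for another quantitative characterization of sufficient matrices.

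LEMMA 4.2. *For $n\ge2$ we have $\hat\chi(M)\le1+(n-1)\hat\lambda(M)^2$.*

*Proof.* Assume that $\lambda=\hat\lambda(M)$ is finite. Absorb $D$ into $M$ and put $T=(I+M)^{-1}$. Expansion in principal minors gives $0\le T_{ii}\le1$. By Lemma 4.1 it suffices to prove $|T_{ij}|\le\lambda/2$ for $i\ne j$. We use induction on $n$.

For $n=2$,

$$|T_{ij}|=\frac{|m_{ij}|}{1+m_{11}+m_{22}+\det M},$$

and the claim follows from (5) and the arithmetic-geometric mean inequality.

For $n>2$, choose $k\notin\{i,j\}$. Replace the $(k,k)$ entry of $I+M$ by $t+m_{kk}$. By Cramer's rule, the $(i,j)$ entry of the inverse is

$$\frac{F_0+tF_1}{\Delta_0+t\Delta_1}.$$

Here $\Delta_1\ge1$, and $\Delta_0$ is the sum of the principal minors of $M$ that contain $k$. We show that $|F_l|\le\lambda\Delta_l/2$ for $l=0,1$, which proves the claim on setting $t=1$.

The ratio $F_1/\Delta_1$ is the entry $T_{ij}$ for $M$ with row and column $k$ deleted, so the induction hypothesis applies to it.

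If $\Delta_0=0$, all principal minors containing $k$ vanish. Then (5) forces row and column $k$ of $M$ to vanish, so $F_0=0$.

If $\Delta_0>0$, then $F_0/\Delta_0=x_i$, where $s=Mx$, $s_k=0$, $x_j+s_j=1$, and $x_l+s_l=0$ for $l\notin\{j,k\}$. Pivot on a set $J\ni k$ with positive minor, obtaining $B$. The condition $s_k=0$ becomes $x_k=0$, the other conditions are unchanged, and $x_i$ changes at most its sign. Thus $|F_0/\Delta_0|$ is the value of $|T_{ij}|$ for $B$ with row and column $k$ deleted, and the induction hypothesis applies again. $\square$

LEMMA 4.3. *If $0<\lambda<\hat\lambda(M)$, there are a principal pivot transform $B$, indices $i\ne j$, and $d_i,d_j>0$ with*

$$d_id_j|b_{ij}|=\lambda,\qquad d_i^2b_{ii}\le1,\qquad d_j^2b_{jj}\le1,\qquad d_i^2d_j^2(b_{ii}b_{jj}-b_{ij}b_{ji})\le1.$$

*Proof.* Choose $B,i,j$ that violate (5), and fix $d_id_j=\lambda/|b_{ij}|$. Each square root in (5) is then smaller than $1/(d_id_j)$. If $b_{ii}>0$, take $d_i=b_{ii}^{-1/2}$. If $b_{ii}=0<b_{jj}$, take $d_j=b_{jj}^{-1/2}$. Otherwise take $d_i=1$. $\square$

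## 5. The analysis of the hard instances

Each block of our instances will be a chain. The last member of a chain has size proportional to $\sqrt\mu$. The Cayley transform amplifies these values and passes them to the first members. Each chain then folds its first member repeatedly, so that a decrease of $\mu$ produces many oscillations.

### 5.1. The construction

Fix $M\in P_0$ of order $n$, a positive diagonal $D$ with $\omega=\omega(D)\ge\frac12$, a level $\mu^0\ge64$, and an integer $N\ge1$ with

$$N\ge2n\log(64\,\omega^2\mu^0N).\tag{6}$$

Put $m=\lfloor N/(4n)\rfloor$. Then $N\ge4n$ and

$$2^m\ge4\omega\sqrt{N\mu^0}.\tag{7}$$

Let row $i$ of $C=C(D)$ have norm $\omega$. Changing the sign of $d_j$ changes the signs of row $j$ and column $j$ of $C$. After such changes we may assume that the entries of row $i$ are all nonnegative or all nonpositive. Write $\bar M=DMD$.

Choose integers $p_j\ge\max\{m,\ NC_{ij}^2/(4\omega^2)\}$ with $\sum_j(m+p_j)=N$. This is possible because $2nm+N/4+n\le N$. The number $\Lambda=\sum_j|C_{ij}|\sqrt{p_j}$ then satisfies

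$$\tfrac12\omega\sqrt N\le\Lambda\le\omega\sqrt N.\tag{8}$$

Block $j$ has $r_j=m+p_j$ variables $x_{j1},\dots,x_{jr_j}$, whose sum we denote by $X_j$. Put

$$c_k=2^{m-k}\ \ (k\le m),\qquad c_k=0\ \ (k>m),\qquad\bar c=2^m-1,\qquad b=\tfrac{\bar c}2(I-\bar M)\mathbf e.$$

Our LCP is given by the equations

$$s_{jk}=(\bar MX)_j+\sum_{l<k}x_{jl}-\sum_{l>k}x_{jl}+b_j-\sum_{l<k}c_l.\tag{9}$$

Its matrix $\tilde M$ is an expansion of $M$, with $Ex=DX$ and with entries $\operatorname{sign}(k-l)$ in each block of $A$.

Set $y=x-s$, $u=x+s$, and $w=xs$. For nonnegative pairs we have $u=\sqrt{y^2+4w}$. Collect the ends of the blocks in the vectors $Y=(y_{j1})_j$ and $U=(u_{jr_j})_j$.

LEMMA 5.1. *System (9) is equivalent to*

$$y_{j,k+1}=c_k-u_{jk}\quad(1\le k<r_j),\qquad Y=CU.\tag{10}$$

*Proof.* The first relations say that $s_{j,k+1}-s_{jk}=x_{jk}+x_{j,k+1}-c_k$. They hold exactly when (9) holds with $\bar MX$ replaced by some vector $S\in\mathbf R^n$. In that case

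$$Y=X-S-b,\qquad U=X+S+b-\bar c\,\mathbf e.$$

Since $I+C=2(I+\bar M)^{-1}$, we have $(I+C)b=\bar c\,C\mathbf e$. Hence $Y=CU$ is equivalent to $(I+C)S=(I-C)X$, that is, to $S=\bar MX$. $\square$

### 5.2. Behavior at the ends of a block

When only one block is involved, we omit the index $j$. Put $a_k=2c_k$ for $k\le m$ and $a_k=1$ for $k>m$. Then $a_{k+1}=a_k-c_k\ge c_k$ for all $k$.

LEMMA 5.2. *Suppose that $u_k=\sqrt{y_k^2+4w_k}$ and $y_{k+1}=c_k-u_k$ in a block of length $r>m$, with $w\ge0$. Then*

$$u_r^2\ge4\sum_{k>m}w_k.$$

*If in addition $|y_1|\le2^m$, then $u_r\le1+2\sqrt{w_1+\dots+w_r}$.*

*Proof.* We have $u_{m+1}^2\ge4w_{m+1}$, and $u_{k+1}^2=u_k^2+4w_{k+1}$ for $k>m$. This gives the first claim.

Let $W_k=w_1+\dots+w_k$ and $W_0=0$. Suppose that $|y_k|\le a_k+2\sqrt{W_{k-1}}$, as holds for $k=1$. The triangle inequality in the plane gives $u_k\le a_k+2\sqrt{W_k}$. Therefore

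$$-a_{k+1}-2\sqrt{W_k}\le y_{k+1}\le c_k\le a_{k+1}.$$

The second claim follows by induction, since $a_r=1$. $\square$

LEMMA 5.3. *The LCP (9) has a solution, and it has a $\mu$-center for every $\mu\in(0,\mu^0]$. At each strictly feasible pair, $z=|Y_i|$ satisfies*

$$z\ge2\Lambda\sqrt{\min_{j,k}w_{jk}}.\tag{11}$$

*If in addition $w\le\mathbf e$, then $z\le4\Lambda$.*

*Proof.* Fix $w$ with $0\le w\le\mu^0\mathbf e$. Given $Y\in[-2^m,2^m]^n$, compute $U$ from the recursion in Lemma 5.2. By that lemma and (7), every component of $CU$ has absolute value at most

$$\omega\|U\|\le\omega\left(\sqrt n+2\sqrt{N\mu^0}\right)\le2^m.$$

By Brouwer's theorem the map $Y\mapsto CU$ has a fixed point. By Lemma 5.1, $x=(u+y)/2$ and $s=(u-y)/2$ then form a feasible pair with $xs=w$. This proves the existence claims.

For $w>0$ this pair is unique. Indeed, two distinct positive pairs with equal products satisfy $\Delta x_k\Delta s_k<0$ whenever $\Delta x_k\ne0$, which contradicts $\tilde M\in P_0$. Thus every strictly feasible pair with $w\le\mathbf e$ has $Y\in[-2^m,2^m]^n$. For such a pair, Lemma 5.2 gives $U_j\le1+2\sqrt{2p_j}\le4\sqrt{p_j}$.

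By our choice of signs, $z=\sum_j|C_{ij}|U_j$. The upper bound on $z$ follows, and (11) follows from the first claim of Lemma 5.2. $\square$

### 5.3. Oscillation inside a block

We say that a function *changes sign* on an interval if its values at the endpoints are nonzero and have opposite signs.

LEMMA 5.4. *Let a block satisfying the recursion of Lemma 5.2 depend continuously on a parameter in a compact interval. Let $h\le m-2$ be an integer and $1\le\sigma\le2^{h-5}$. Suppose that $4w_k\le\sigma^2$ throughout for all $k$, and that $|y_1|$ equals $2^{h+1}$ at one endpoint and $2^h$ at the other. Then some $y_k$ changes sign on at least $2^h/(8\sigma)$ nonoverlapping subintervals.*

*Proof.* Let $l=m-h+2$. Then $a_l=2^{h-1}$ and $4\le l\le m-3$.

*Step 1: the endpoints.* At an endpoint put $z=|y_1|$, and define $\bar y_1=z$ and $\bar y_{k+1}=c_k-|\bar y_k|$. By induction, $|\bar y_k|=a_k-z$ whenever $k\ge2$ and $a_k\ge z$. If $z=2^h$, then $\bar y_{l-1}=0$, so $\bar y_l=a_l$. If $z=2^{h+1}$, then $\bar y_{l-2}=0$, so $\bar y_l=-a_l$.

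Put $f_k=u_k-|y_k|$. Then $0\le f_k\le\sigma$ and $2|y_k|f_k\le\sigma^2$. Moreover,

$$|y_k-\bar y_k|\le f_1+\dots+f_{k-1}\qquad(k\ge2).$$

We claim that these sums are at most $5\sigma$ for $k\le l$. For $2\le k\le l-4$ we have $a_k\ge2^{h+3}$. Inductively, $|y_k|\ge a_k-2^{h+1}-5\sigma\ge a_k/2$, whence $f_k\le\sigma^2/a_k$. These terms total at most $\sigma^2/2^{h+2}\le\sigma$. The remaining indices are $1,l-3,l-2,l-1$, and they contribute at most $4\sigma$. This proves the claim.

Since $5\sigma<c_l=a_l/2$, the function $y_l$ has opposite signs at the two endpoints, and $|y_l|>c_l$ at both. In particular, $y_{l+1}<0$ at both endpoints.

*Step 2: doubling.* Call a subinterval a *$k$-swing* if $y_k=0$ at one end and $|y_k|\ge a_k-\sigma$ at the other. At a zero of $y_l$ we have $y_{l+1}\ge a_{l+1}-\sigma>0$. By Step 1 there are therefore two nonoverlapping $(l+1)$-swings.

Consider a $k$-swing with $k<m$ and $a_{k+1}>\sigma$. At one end $y_{k+1}\ge a_{k+1}-\sigma$, and at the other $y_{k+1}\le-(a_{k+1}-\sigma)$. So $y_{k+1}$ changes sign on the swing, and a zero of $y_{k+1}$ splits it into two $(k+1)$-swings.

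Let $k\le m$ be the largest index with $a_k>\sigma$. Then $k\ge l+2$ and $a_k\le2\sigma$. By induction there are

$$2^{k-1-l}=\frac{a_l}{2a_k}\ge\frac{2^h}{8\sigma}$$

nonoverlapping $(k-1)$-swings, and $y_k$ changes sign on each of them. $\square$

## 6. Complexity of path-following methods

We first convert sign changes into steps. Suppose that a linear function of $(x,s)$ changes sign on $R$ nonoverlapping subintervals of some part of a run of degree $g$. Its first zero in each subinterval is a root of a nonzero polynomial, namely its restriction to the step leading up to that zero. Each step accounts for at most $g$ such roots. Hence this part of the run uses at least $R/g$ steps.

LEMMA 6.1. *For the LCP of section 5.1 and any $\gamma,g\ge1$, put*

$$\Phi=\frac{\omega}{512\,g}\sqrt{\frac N\gamma}.$$

*Every $\gamma$-bounded run of degree $g$ from level $\mu^0$ has at least $\Phi$ steps. If $\Phi\ge1$, every $\gamma$-centered run of degree $g$ from level $\mu^0$ has at least $\Phi\log\mu^0$ steps.*

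*Proof.* The first claim is trivial for $\Phi<1$, so assume $\Phi\ge1$. By (8),

$$\Lambda/\sqrt\gamma\ge256\,g\Phi.\tag{12}$$

By Lemma 5.3, $z\ge2\Lambda\sqrt{\mu^0}$ at the start of a run and $z\le4\Lambda$ at its end. Let $H$ be the set of integers $h$ with

$$4\Lambda\le2^h\le\Lambda\sqrt{\mu^0}.$$

Since $\mu^0\ge64$, we have $|H|\ge\lfloor\frac12\log\mu^0-2\rfloor\ge\frac18\log\mu^0$. By (7) and (8), $h\le m-2$ for all $h\in H$.

For $h\in H$, let $I_h$ be the interval from the last time that $z=2^{h+1}$ to the last time that $z=2^h$. These intervals do not overlap, and $z\le2^{h+1}$ on $I_h$. We apply Lemma 5.4 to block $i$ on them.

For a $\gamma$-bounded run, take the largest $h\in H$ and $\sigma=2\sqrt{\gamma\mu^0}$. Then $2^h>\Lambda\sqrt{\mu^0}/2$, so $2^h/\sigma\ge64g\Phi$ by (12). Lemma 5.4 gives at least $8g\Phi$ sign changes, and hence at least $8\Phi$ steps.

For a $\gamma$-centered run, (11) gives $4w_{ik}\le\gamma z^2/\Lambda^2$. On $I_h$ we may therefore take $\sigma=2^{h+1}\sqrt\gamma/\Lambda$. Then $\sigma\ge8$, and $2^h/\sigma\ge128g\Phi$ by (12). So $I_h$ uses at least $16\Phi$ steps, and its interior contains at least $15\Phi$ breakpoints of the run. Summing over $h\in H$ completes the proof. $\square$

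We can now state the main theorem.

THEOREM 6.2. *Let $M$ be any $P_0$-matrix of order $n$, and let $\chi$ be a real number with $1\le\chi\le\hat\chi(M)$. Let $\mu^0\ge64$, and let the positive integer $N$ satisfy*

$$N\ge2n\log(256\,\chi\mu^0N).\tag{13}$$

*Then there are an expansion $\tilde M$ of $M$ of order $N$ and a vector $q$ whose LCP is solvable, has a $\mu$-center for all $\mu\in(0,\mu^0]$, and has the following properties for all $\gamma,g\ge1$.*

(i) *Every $\gamma$-bounded run of degree $g$ from level $\mu^0$ has at least*

$$\Phi_0=\frac1{1024\,g}\sqrt{\frac{\chi N}\gamma}$$

*steps.*

(ii) *If $\Phi_0\ge1$, every $\gamma$-centered run of degree $g$ from level $\mu^0$ has at least $\Phi_0\log\mu^0$ steps.*

*Proof.* Choose $D$ by Lemma 4.1. Then $\omega\ge\frac12$, condition (13) implies (6), and $\Phi\ge\Phi_0$. Apply Lemmas 5.3 and 6.1. $\square$

The bound in (ii) is sharp for every sufficient matrix.

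PROPOSITION 6.3. *Let $M$ be sufficient, and consider a strictly feasible LCP whose matrix is an expansion of $M$ of order $N$. From its $\mu^0$-center there is a 2-bounded, 2-centered run of degree 1 with at most $\lceil\sqrt{8\hat\chi(M)N}\,\ln\mu^0\rceil$ steps.*

*Proof.* Put $\theta=(8\hat\chi(M)N)^{-1/2}$, and join the centers for $\mu$ and $\mu'=(1-\theta)\mu$ by a segment. By the arithmetic-geometric mean inequality, their difference satisfies

$$\Delta x_k\Delta s_k\le(\sqrt\mu-\sqrt{\mu'})^2\le\theta^2\mu.$$

Lemma 2.2 then gives $|\Delta x_k\Delta s_k|\le2\hat\chi(M)N\theta^2\mu=\mu/4$.

On the segment, the $k$th product equals $(1-t)\mu+t\mu'-t(1-t)\Delta x_k\Delta s_k$. So all products lie within $\mu/16$ of a common number in $[\mu/2,\mu]$. Repeating this from $\mu=\mu^0$ until $\mu\le1$ gives the run. $\square$

Proposition 6.3 asserts that a short run exists. It does not claim that each of its steps can be found from one Newton system.

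## 7. Iteration bounds for classes of matrices

### 7.1. Classes closed under expansion

A method whose iteration bound is polynomial in the dimension and in $\log(\mu^0/\epsilon)$ passes from the 64-center to a point with $xs\le\mathbf e$ in polynomially many steps. It is therefore enough to consider $\mu^0=64$.

Call a run from level 64 *$K$-short* if it is $K$-bounded, has degree at most $K$, and has at most $K$ steps.

THEOREM 7.1. *Let $\mathcal K$ be a class of $P_0$-matrices that is closed under expansion. The following are equivalent.*

(i) *There is a polynomial $p$ such that every $M\in\mathcal K$ of order $n$ lies in $P_*(p(n))$.*

(ii) *There is a polynomial $\pi$ such that every LCP with a matrix in $\mathcal K$ of order $n$ that has a 64-center has a $\pi(n)$-short run from that center.*

*When* (i) *holds, the small-update algorithm of* [9] *with the logarithmic kernel produces such runs.*

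*Proof.* If (i) holds, that algorithm needs $O((1+2p(n))\sqrt n\log(2n))$ iterations [9, Table 2]. Its runs are $O(1)$-bounded by section 3. This gives (ii).

Assume (ii), with $\pi$ increasing. Take $M\in\mathcal K$ of order $n$ and a real $\chi\in[1,\hat\chi(M)]$. The integer $N=100n\lceil\log(2n\chi)\rceil$ satisfies (13) with $\mu^0=64$. The expansion given by Theorem 6.2 belongs to $\mathcal K$, so part (i) of that theorem yields

$$\sqrt\chi\le1024\,\pi(N)^{5/2}.$$

Thus $\chi$ is bounded by a fixed polynomial in $n$ and $\log\chi$, and hence by a fixed polynomial in $n$. Since $\chi$ was arbitrary, the same bound holds for $\hat\chi(M)$. Now (2) gives (i). $\square$

The conclusion does not depend on the use of very large numbers in the data.

THEOREM 7.2. *Let $\mathcal K$ be a class of rational $P_0$-matrices that is closed under expansions with rational $E$ and $A$. The following are equivalent.*

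(i) *The handicap of each $M\in\mathcal K$ is bounded by a fixed polynomial in the encoding length of $M$.*

(ii) *There is a polynomial $\pi$ such that every rational LCP of encoding length $L$ with a matrix in $\mathcal K$ that has a 64-center has a $\pi(L)$-short run from that center.*

*Proof.* That (i) implies (ii) follows as before. Assume (ii). Let $M\in\mathcal K$ have encoding length $\ell$, and let $\lambda$ be an integer with $8\le\lambda<\hat\lambda(M)$. In this proof, "polynomial" means bounded by a fixed polynomial in $\ell+\log\lambda$.

Take $B,i,j,d_i,d_j$ as constructed in Lemma 4.3. The matrix $B$ has polynomial encoding length. Round $d_i$ and $d_j$ down to powers of two; their exponents have polynomial absolute value. Give all other indices the scale $\eta$.

For $\eta=0$, the $2\times2$ formula in the proof of Lemma 4.2 shows that the $(i,j)$ entry of the Cayley transform of the scaled matrix $B$ has absolute value at least $2(\lambda/4)/4=\lambda/8$. This entry is a quotient of polynomials in $\eta$ of degree at most $2n$, with coefficients of polynomial length, and its denominator is at least 1. Hence its absolute value is still at least $\lambda/16$ for some $\eta=2^{-a}$ with $a$ polynomial.

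Undoing the pivot inverts the scales of the pivoted indices and changes the signs of the corresponding rows of the Cayley transform. We obtain a rational scaling $D$ of $M$ of polynomial length with $\omega(D)\ge\lambda/16$.

Since $\log\omega(D)$ is polynomial, (6) holds with $\mu^0=64$ and a polynomial $N$. The LCP (9) is then rational, its matrix lies in $\mathcal K$, and its length $L$ is polynomial. Lemma 6.1 gives $\lambda\le2^{13}\pi(L)^{5/2}$. Therefore $\lambda$, and with it $\hat\lambda(M)$, is bounded by a fixed polynomial in $\ell$. Lemma 4.2 and (2) give (i). $\square$

### 7.2. A single matrix

Without expansions, the handicap still gives a logarithmic lower bound.

THEOREM 7.3. *Let $M\in P_0$ have order $n$, and let $\chi$ be a real number with $n<\chi\le\hat\chi(M)$. There is a vector $q$ whose LCP has a 64-center from which, for every $\gamma\ge1$, each $\gamma$-bounded and $\gamma$-centered run of degree 1 has at least*

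$$\frac{\log(\chi/(1296\,n))}{8\log(4\gamma)}$$

*steps. Consequently, a $P_0$-matrix is sufficient if and only if, for some $\gamma$, such runs exist from all 64-centers with a number of steps bounded independently of $q$.*

*Proof.* Since $\hat\chi(M)>1$, we have $n\ge2$. By Lemma 4.2, $\lambda=\sqrt{\chi/n}$ satisfies $1<\lambda<\hat\lambda(M)$. Put $R=\sqrt\lambda$.

Apply Lemma 4.3, multiply $d_i$ and $d_j$ by $R^{-1/2}$, and give the other indices very small scales. In the resulting scaled matrix $B$,

$$|b_{ij}|=R,\qquad\sum_{k\ne j}|b_{ik}|\le\frac2R,\qquad\sum_k|b_{jk}|\le\frac3R.\tag{14}$$

Here we used that the inequalities of Lemma 4.3 imply $d_i^2d_j^2|b_{ij}b_{ji}|\le1$.

Pivoting and scaling preserve products and segments, so we may work with $B$. Choose $q$ so that $x=s=8\mathbf e$ is feasible. Divide the run by 8, and stop it when the largest product first equals $\frac14$. Along the remaining curve all products lie in $[1/(4\gamma),\gamma]$.

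On a segment from $(x,s)$ to $(x',s')$, the $k$th product at the midpoint is at least $x'_ks_k/4$. Hence $x'_k/x_k\le16\gamma^2$, and likewise $s'_k/s_k\le16\gamma^2$. After $\nu$ steps, all components of $x-\mathbf e$ and $s-\mathbf e$ therefore have absolute value at most $Q=(16\gamma^2)^\nu$.

Rows $i$ and $j$ of $s-\mathbf e=B(x-\mathbf e)$, together with (14), give

$$|x_j-1|\le3Q/R,\qquad|s_j-1|\le3Q/R.$$

At the end $x_js_j\le\frac14$, which forces $Q\ge R/6$. This is the stated bound.

If $M$ is not sufficient, $\chi$ can be arbitrarily large. If $M$ is sufficient, Proposition 6.3, applied to $M$ itself, gives a bound independent of $q$. $\square$

### 7.3. Summary of results

Table 1 gives the worst-case value of the least number of steps in a $\gamma$-centered run of degree 1 from the $\mu^0$-center. Here $\gamma\ge2$ is fixed and $N$ is large enough for Theorem 6.2(ii) to apply.

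TABLE 1. *Worst-case numbers of steps for matrices of order $N$.*

| Matrices | Steps |
|---|---|
| Expansions of a given sufficient $M$ | $\Theta(\sqrt{\hat\chi(M)N}\,\log\mu^0)$ |
| $SS$, $PSD$ | $\Theta(\sqrt N\,\log\mu^0)$ |
| $P_*(\kappa)$ | $\Theta(\sqrt{(1+\kappa)N}\,\log\mu^0)$ |
| Expansions of a given $M\in P_0\setminus SU$ of order $n$, with $\mu^0=64$ | $\Omega(2^{N/(4n)})$ |

The upper bounds come from Proposition 6.3 and (2). The lower bounds come from Theorem 6.2. In the second row we take the zero matrix of order 1. In the third we take the matrix with rows $(0,1+4\kappa)$ and $(-1,0)$, which has handicap $\kappa$ and $\hat\chi=1+4\kappa$. In the last we take $\chi=2^{N/(2n)}/(2^{14}N)$.

## 8. Concluding remarks

We have proved a converse to the complexity theory of IPMs for $P_*(\kappa)$-LCPs, for methods whose steps form a feasible, piecewise polynomial curve. The main conclusions are the following.

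- The handicap of any $P_0$-matrix can be turned into a lower bound on the number of steps by adding only skew-symmetric structure. For straight-line steps in a fixed two-sided neighborhood, this bound is sharp for every sufficient matrix.
- For classes of $P_0$-matrices closed under expansion, a polynomial handicap is both necessary and sufficient for polynomially short runs. No choice of kernel function, step size, or polynomial order changes this, provided that the products grow by at most a polynomial factor along the steps.
- The maximality of $P_*$ suggested in [9] fails for boundedness of level sets, but holds for step bounds that are independent of $q$, in the sense of Theorem 7.3.

The results do not decide whether all sufficient LCPs can be solved in polynomial time. They show that a polynomial algorithm started at the centers of our instances must leave the feasible region, allow a superpolynomial increase of the gap along its steps, or move along curves that are not polynomial arcs of polynomially bounded degree. Whether a similar converse holds for conic LCPs is a natural question for further research.
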